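# NEWTON'S METHOD FOR ANALYTIC OPERATORS UNDER A SCHWARZIAN MAJORANT

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a semilocal convergence theorem for Newton's method for analytic operators between real or complex Banach spaces. Apart from the usual requirement that a certain ball lie in the domain, it needs only derivatives at the starting point. We majorize an operator Schwarzian derivative instead of the operator itself. The resulting condition holds whenever the Wang–Zhao condition does, allows strictly larger residuals in many cases, and gives error bounds that are never larger. A local theorem is also given. In one complex variable we obtain a Newton version of Koebe's theorem: if $f$ is holomorphic and univalent in $|z-z_0|<R$ and $|f(z_0)/f'(z_0)|<R/4$, then Newton's method from $z_0$ converges to a zero in that disc. The constant $1/4$ is best possible.

**A.M.S. Subject Classification Codes.** 65J15, 65H05, 47J25, 30C55.

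**Key Words and Phrases.** Newton's method, Banach space, analytic operator, majorizing sequence, Schwarzian derivative, univalent function.

## 1. Introduction

Let $X,Y$ be Banach spaces, both real or both complex. Let $F$ be an analytic operator from an open convex set $D\subseteq X$ into $Y$. We exclude the trivial case of affine $F$. The standard way of solving

$$F(x)=0 \tag{1}$$

is Newton's method

$$x_{n+1}=x_n-F'(x_n)^{-1}F(x_n)\qquad(n\ge0). \tag{2}$$

Smale [10] showed that convergence can be guaranteed by the derivatives of $F$ at $x_0$. Put

$$\eta\ge\|F'(x_0)^{-1}F(x_0)\|,\qquad \gamma_j=\frac{\|F'(x_0)^{-1}F^{(j)}(x_0)\|}{j!}\quad(j\ge2).$$

Wang and Han [13] found the best form of his test, $\alpha=\eta\sup_j\gamma_j^{1/(j-1)}\le3-2\sqrt2$. Wang and Zhao [11] require only that

$$\varphi(t)=\eta-t+\sum_{j\ge2}\gamma_jt^j\quad\text{has a zero in }[0,\infty). \tag{3}$$

Our starting point is the semilocal theorem of Argyros [1, Theorem 2], which uses the same data. Its majorizing sequence, read with the squared step that appears in [1, (24)], is the Newton sequence of $\varphi$. Thus it increases to a finite limit only when (3) holds. Other results [2], [5], [12] replace the series by Lipschitz or center-Lipschitz bounds on a ball.

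In terms of $\eta$ and the $\gamma_j$ alone, (3) cannot be weakened, as $F=\varphi$ shows. Further progress from data at one point must therefore use cancellation among the Taylor coefficients. We obtain it from the Schwarzian derivative

$$\{f,z\}=\frac{f'''}{f'}-\frac32\Big(\frac{f''}{f'}\Big)^2 .$$

From the derivatives of $F$ at $x_0$ we define numbers $\sigma_j\ge0$. In dimension one they are the moduli of the Taylor coefficients of $\frac12\{F,x\}$. Let $U$ solve

$$U''=\Big(\sum_{j\ge0}\sigma_jt^j\Big)U,\qquad U(0)=1,\quad U'(0)=\gamma_2 .$$

Our main result, Theorem 2, says that (2) converges if

$$\int_0^{t^*}\frac{dt}{U(t)^2}=\eta \tag{4}$$

for some finite $t^*$ not exceeding the radius of convergence of the series, and the closed ball of radius $t^*$ about $x_0$ lies in $D$.

Theorem 5 shows that (3) implies (4) in every Banach space, with a ball and error bounds that are no larger. For a scalar function with $F''(x_0)\ne0$, the admissible range of $\eta$ is strictly larger unless the Taylor coefficients have, after a rotation, the signs of those of $\varphi$. In one complex variable we also allow poles and bounds over a disc (Theorem 3). This covers examples with $\alpha$ arbitrarily close to $1$ and gives the sharp constant $1/4$ for univalent functions. Theorem 4 improves the local result of [1]. We do not claim to contain the criteria of [2], [5], [12], which use different data, but Example 1 lies outside all of them.

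Several of our tools are classical. The reduction of a Schwarzian bound to a linear differential equation is that of Nehari [7]; see [3] for the resulting distortion estimates and [8] for a matrix Schwarzian in one variable. The Schwarzian has been used for root-finding methods of higher order [9]. Kim [6] applied univalent function theory to Newton's method through a branch of the inverse function. What is new here, as far as we know, is that the linear equation majorizes the Newton iteration itself, and that this persists in Banach spaces.

## 2. Semilocal Analysis of Newton's Method

We begin with the majorizing sequence. Let $0<R\le\infty$, let $Q\colon[0,R)\to[0,\infty)$ be continuous, and let $\gamma\ge0$, $\eta>0$. Define

$$U''=QU,\quad U(0)=1,\quad U'(0)=\gamma,\qquad h(t)=\eta-\int_0^t\frac{ds}{U(s)^2},\qquad V=Uh. \tag{5}$$

Then $U\ge1$, and $U$, $U'$ are non-negative and non-decreasing. Differentiation gives

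$$V''=QV,\qquad UV'=U'V-1. \tag{6}$$

We shall use the following comparison principle. If continuous real functions $y,z,p$ on $[a,b]\subset[0,R)$ satisfy

$$y(t)\le p(t)+\int_a^t(t-s)Q(s)y(s)\,ds,\qquad z(t)=p(t)+\int_a^t(t-s)Q(s)z(s)\,ds,$$

then $y\le z$. This is Gronwall's lemma applied to $\max(y-z,0)$.

**Theorem 1.** *Suppose that (4) holds for a finite $t^*\le R$ and that $U$ is not constant on $[0,t^*)$. Then the sequence*

$$t_0=0,\qquad t_{n+1}=t_n-\frac{h(t_n)}{h'(t_n)}=t_n+U(t_n)V(t_n) \tag{7}$$

*increases strictly to $t^*$, and $V(t_n)\to0$. If $t^*<R$, then*

$$t^*-t_{n+1}\le U'(t^*)(t^*-t_n)^2. \tag{8}$$

**Proof.** For $t<t^*$ we have $U(t)V(t)=\int_t^{t^*}U(t)^2U(s)^{-2}ds$. Since $U$ is non-decreasing and $U'>0$ near $t^*$, this lies strictly between $0$ and $t^*-t$. So $t_n$ increases and stays below $t^*$. From

$$0<h(t_n)\le V(t_n)\le t_{n+1}-t_n\to0$$

we get $V(t_n)\to0$ and $t_n\to t^*$. Finally,

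$$t^*-t_{n+1}=\int_{t_n}^{t^*}\Big(1-\frac{U(t_n)^2}{U(s)^2}\Big)ds\le2\int_{t_n}^{t^*}\big(U(s)-U(t_n)\big)ds,$$

which gives (8). ∎

Next we define the operator Schwarzian. Let $\Omega$ be the open set of $x\in D$ at which $F'(x)$ is invertible, and assume $x_0\in\Omega$. For $x\in\Omega$ and $d,e\in X$ define elements of $L(X)$ by

$$C[d]=-\tfrac12F'(x)^{-1}F''(x)(d,\cdot),\qquad G[d,e]=-\tfrac12F'(x)^{-1}F'''(x)(d,e,\cdot).$$

Writing $\partial_d$ for differentiation with respect to $x$ in the direction $d$, we have

$$\partial_d\,F'(x)^{-1}=2C[d]F'(x)^{-1},\qquad \partial_dC[e]=G[d,e]+2C[d]C[e]. \tag{9}$$

Put

$$\begin{aligned}
S_1[d,e]&=G[d,e]+2C[d]C[e]+C[e]C[d],\\
S_2[d,e]&=G[d,e]+C[d]C[e]+C[e]C[d]+C\big[C[d]e\big].
\end{aligned} \tag{10}$$

In dimension one both equal $-\frac12\{F,x\}\,de$. In general both are needed.

For an $L(X)$-valued multilinear map $T$ depending on $x$, set

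$$(\nabla T)[e,\dots]=\partial_eT[\dots]+T[\dots]C[e]-C[e]T[\dots].$$

Our data at $x_0$ are the numbers

$$\sigma_j=\frac1{j!}\max_{i=1,2}\|\nabla^jS_i(x_0)\|\qquad(j\ge0), \tag{11}$$

with the usual norm of a multilinear map. The number $\sigma_j$ depends only on $F'(x_0)^{-1}F^{(k)}(x_0)$ for $2\le k\le j+3$. In dimension one, $\nabla$ is ordinary differentiation.

A *path* will mean a continuous piecewise affine map $x\colon[0,b]\to X$ with $b<R$, $x(0)=x_0$ and $\|\dot x\|\le1$. Along a path in $\Omega$ define invertible operators $B(t)$ by

$$B'=C[\dot x]B,\qquad B(0)=I. \tag{12}$$

In dimension one, $B=(F'(x)/F'(x_0))^{-1/2}$. In general, for fixed arguments,

$$\big(B^{-1}T[\dots]B\big)'=B^{-1}(\nabla T)[\dot x,\dots]B. \tag{13}$$

We call $Q$ a *Schwarzian majorant of $F$ at $x_0$* if, along every path in $\Omega$,

$$\|B(t)^{-1}S_i(x(t))[d,e]B(t)\|\le Q(t)\|d\|\|e\|\qquad(i=1,2;\ d,e\in X). \tag{14}$$

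The data (11) provide such a majorant.

**Lemma 1.** *If $Q(t)=\sum q_jt^j$ converges on $[0,R)$ and $q_j\ge\sigma_j$ for all $j$, then $Q$ is a Schwarzian majorant of $F$ at $x_0$.*

**Proof.** We show that

$$\|B^{-1}(\nabla^jS_i)[\dots]B\|\le Q^{(j)}(t)$$

for all $j$ and all arguments of norm at most $1$. This is true at $t=0$. Suppose it is true at the left end $a$ of an affine piece with velocity $e$.

The function $B^{-1}(\nabla^jS_i)[\dots]B$ is real analytic on that piece, because (12) has analytic coefficients there. By (13), its $m$-th derivative at $a$ is $B^{-1}(\nabla^{j+m}S_i)[e,\dots,e,\dots]B$, of norm at most $Q^{(j+m)}(a)$. Its Taylor series at $a$ is therefore majorized by that of $Q^{(j)}$, and converges for $|t-a|<R-a$. By the identity theorem this series represents the function on the whole piece. The bound follows on the piece, and by induction on the whole path. ∎

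**Lemma 2.** *Let $Q$ be a Schwarzian majorant at $x_0$ and let $\gamma\ge\gamma_2$. Then every path in $D$ lies in $\Omega$, and along it*

$$\|B(t)-I\|\le U(t)-1,\qquad \|B^{-1}C[Bw]B\|\le U'(t)\|w\|\quad(w\in X), \tag{15}$$

$$\|F'(x(t))^{-1}F'(x_0)\|\le U(t)^2. \tag{16}$$

**Proof.** First let the path lie in $\Omega$. For fixed $e$ with $\|e\|\le1$, (9) and (12) give

$$(C[e]B)'=S_1[\dot x,e]B=B\cdot\big(B^{-1}S_1[\dot x,e]B\big).$$

Since $\|C(x_0)\|=\gamma_2$, it follows that $\|C[e]B\|\le\gamma+\int_0^tQ\|B\|\,ds$ at time $t$. Taking $e=\dot x(t)$ bounds $\|B'(t)\|$. Hence

$$\|B(t)-I\|\le\gamma t+\int_0^t(t-s)Q(s)\|B(s)\|\,ds.$$

Comparison gives $\|B\|\le U$, and then the first estimate in (15).

Similarly,

$$\big(B^{-1}C[Bw]B\big)'=B^{-1}S_2[\dot x,Bw]B.$$

So $\|B^{-1}C[Bw]B\|\le\big(\gamma+\int_0^tQU\,ds\big)\|w\|=U'(t)\|w\|$.

Let $H(t)=F'(x(t))^{-1}F'(x_0)$. By (9), $H'=2C[\dot x]H$. Thus

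$$(B^{-1}H)'=B^{-1}C[\dot x]H,\qquad \big(B^{-1}C[e]H\big)'=\big(B^{-1}S_1[e,\dot x]B\big)\,B^{-1}H.$$

The argument used for $B$ gives $\|B^{-1}H\|\le U$, and (16) follows.

Now suppose that a path in $D$ leaves $\Omega$ for the first time at $t=a$. By (16), the inverses $F'(x(t))^{-1}$ are bounded for $t<a$. A norm limit of invertible operators with bounded inverses is invertible. So $x(a)\in\Omega$, a contradiction. ∎

We can now prove the main result.

**Theorem 2.** *Let $F\colon D\subseteq X\to Y$ be analytic and not affine, let $F'(x_0)$ be invertible, and let*

$$\eta>0,\qquad\|F'(x_0)^{-1}F(x_0)\|\le\eta,\qquad\gamma\ge\gamma_2.$$

*Let $Q$ be the series $\sum\sigma_jt^j$ on its interval of convergence $[0,R)$, or any other Schwarzian majorant at $x_0$. Assume that (4) holds for a finite $t^*\le R$, with $U$ given by (5).*

*Then, as long as the iterates (2) belong to $D$, the operators $F'(x_n)$ are invertible and*

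$$\|x_{n+1}-x_n\|\le t_{n+1}-t_n. \tag{17}$$

*If the closed ball of radius $t^*$ about $x_0$ lies in $D$, then all iterates are defined and lie in this ball, they converge to a solution $x^*$ of (1), and*

$$\|x_n-x^*\|\le t^*-t_n\qquad(n\ge0). \tag{18}$$

**Proof.** If $U$ were constant on $[0,t^*)$, then (15) would give $F''=0$ near $x_0$, and $F$ would be affine. So Theorem 1 applies.

Put $\xi(x)=F'(x)^{-1}F(x)$, and along a path in $D$ put $v(t)=B(t)^{-1}\xi(x(t))$. By (9), $\partial_e\xi=e+2C[e]\xi$. On an affine piece with velocity $e$ we therefore have

$$v'=B^{-1}\big(e+C[e]\xi\big),\qquad v''=B^{-1}\big(\partial_eC[e]+C[e]^2\big)\xi=\big(B^{-1}S_1[e,e]B\big)v. \tag{19}$$

In the second formula the two terms $\pm C[e]e$ have cancelled, so that $v$ satisfies a homogeneous linear equation.

We use the polygon with $x(t_k)=x_k$, affine on each $[t_k,t_{k+1}]$. Assume that $x_0,\dots,x_n\in D$, that (17) holds for all smaller indices, and that

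$$\|v(t_n)\|\le V(t_n). \tag{20}$$

For $n=0$ this is the hypothesis on $\eta$. By convexity the polygon up to $t_n$ is a path in $D$. Lemma 2 shows that $F'(x_n)$ is invertible and that

$$\|x_{n+1}-x_n\|=\|B(t_n)v(t_n)\|\le U(t_n)V(t_n)=t_{n+1}-t_n.$$

This is (17).

Suppose $x_{n+1}\in D$. Put $\delta=t_{n+1}-t_n$, and extend the path to $t_{n+1}$ with velocity $e=-B(t_n)v(t_n)/\delta$. Let $t=t_n+\theta\delta$, where $0\le\theta\le1$. In the next two formulas all functions are evaluated at $t_n$, and $v'$ is the right derivative. By (19),

$$v+\theta\delta v'=(1-\theta)v-\theta\,B^{-1}C[Bv]Bv .$$

Using (15), (20), $\delta=UV$ and (6), we obtain

$$\|v+\theta\delta v'\|\le(1-\theta)V+\theta U'V^2=V+\theta\delta V'. \tag{21}$$

Taylor's formula, (19) and (14) now give

$$\|v(t)\|\le V(t_n)+(t-t_n)V'(t_n)+\int_{t_n}^t(t-s)Q(s)\|v(s)\|\,ds.$$

By (6), $V$ satisfies the same relation with equality. Comparison yields (20) for $n+1$, and the induction is complete.

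By (17), $\|x_{n+1}-x_0\|\le t_{n+1}<t^*$. If the closed ball lies in $D$, the iteration therefore continues indefinitely and converges to a point $x^*\in D$ satisfying (18). Letting $n\to\infty$ in $F(x_n)=-F'(x_n)(x_{n+1}-x_n)$ gives $F(x^*)=0$. ∎

**Remark 1.** The estimates are exact for the data used. Let $Q=\sum\sigma_jt^j$ with $\sigma_j\ge0$. The function $h$ in (5) is real analytic on some interval $(-\varepsilon,R)$, and

$$h(0)=\eta,\qquad h'(0)=-1,\qquad h''(0)=2\gamma,\qquad -\tfrac12\{h,t\}=Q(t).$$

So $h$ has exactly the data $\eta,\gamma,\sigma_j$, and its Newton iterates are the $t_n$. If (4) has no finite solution $t^*\le R$, then $h>0$ on $[0,R)$. Its iterates then increase for as long as they are defined, and have no limit in its domain.

In one complex variable the function may have poles in the disc.

**Theorem 3.** *Let $\eta,\gamma,Q,t^*$ satisfy the hypotheses of Theorem 1, with $Q$ non-decreasing. Let $f$ be meromorphic in $|z-z_0|<R$ and holomorphic at $z_0$, with $f'(z_0)\ne0$. Assume that $\{f,z\}$ is holomorphic in the disc and that*

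$$\Big|\frac{f(z_0)}{f'(z_0)}\Big|\le\eta,\qquad\Big|\frac{f''(z_0)}{2f'(z_0)}\Big|\le\gamma,\qquad|\{f,z\}|\le2Q(|z-z_0|).$$

*Then the Newton iterates $z_n$ stay in the disc, avoid the poles and critical points of $f$, and satisfy $|z_{n+1}-z_n|\le t_{n+1}-t_n$. If $t^*<R$, they converge to a simple zero $z^*$ of $f$, and $|z_n-z^*|\le t^*-t_n$.*

**Proof.** We may assume $f'(z_0)=1$. Put $q=-\frac12\{f,z\}$. Near $z_0$, let $u=(f')^{-1/2}$ with $u(z_0)=1$, and let $v=uf$. Then

$$u''=qu,\qquad v''=qv,\qquad uv'-u'v=1.$$

As solutions of a linear equation, $u$ and $v$ extend holomorphically to the disc. They have no common zero, and $f=v/u$, $f'=u^{-2}$. Away from the poles, the Newton map is therefore

$$N(z)=z-u(z)v(z).$$

This formula makes sense in the whole disc, and we use it to define $z_{n+1}=N(z_n)$.

Along any path from $z_0$ we have $|q(z(t))|\le Q(t)$, so

$$|u'(z(t))|\le\gamma+\int_0^tQ(s)|u(z(s))|\,ds.$$

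Comparison gives $|u(z(t))|\le U(t)$ and $|u'(z(t))|\le U'(t)$. At $z_n$ we also have

$$v+\theta v'\cdot(z_{n+1}-z_n)=(1-\theta)v-\theta u'v^2.$$

Thus (21) holds whenever $|v(z_n)|\le V(t_n)$. The induction in the proof of Theorem 2 now gives

$$|z_{n+1}-z_n|\le t_{n+1}-t_n,\qquad |v(z_n)|\le V(t_n)\to0.$$

If $u(z_n)=0$ for some $n$, the sequence would be constant from then on. This would force $v(z_n)=0$, which is impossible. So no iterate is a pole. If $t^*<R$, the limit $z^*$ lies in the disc and $v(z^*)=0$. Then $u(z^*)\ne0$, and $z^*$ is a simple zero. ∎

For univalent functions we use two classical facts [4], [7]. If $f$ is meromorphic and univalent in the unit disc, then $|\{f,z\}|\le6(1-|z|^2)^{-2}$ (Kraus and Nehari). If $f$ is also holomorphic, then $|f''(0)|\le4|f'(0)|$ (Bieberbach).

**Corollary 1.** *Let $f$ be meromorphic and univalent in $|z-z_0|<R<\infty$ and finite at $z_0$. Put $\gamma=|f''(z_0)/(2f'(z_0))|$. If*

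$$\Big|\frac{f(z_0)}{f'(z_0)}\Big|<\frac{R}{2+\gamma R}, \tag{22}$$

*then Newton's method from $z_0$ stays in the disc and converges to a zero of $f$ in the disc. If $f$ is holomorphic, it suffices that $|f(z_0)/f'(z_0)|<R/4$. Both bounds are best possible.*

**Proof.** By scaling, take $z_0=0$ and $R=1$. Let $\eta=|f(0)/f'(0)|$, which we may assume positive. Take $Q(t)=3(1-t^2)^{-2}$, and let

$$k(z)=\frac{z}{1+\gamma z+z^2}.$$

Since $1/k=z+1/z+\gamma$, the function $k$ is univalent in the unit disc and $\{k,z\}=-6(1-z^2)^{-2}$. Also $k'(0)=1$, $k''(0)=-2\gamma$, and $k'>0$ on $[0,1)$. Hence $U=(k')^{-1/2}$ and $h=\eta-k$.

Since $k(1)=1/(2+\gamma)$, condition (22) gives (4) with $t^*<1$, and Theorem 3 applies. For holomorphic $f$ we have $\gamma\le2$, so $\eta<1/4$ suffices.

The function $k-1/(2+\gamma)$ gives equality in (22) and has no zero in the unit disc. For $\gamma=2$ it is holomorphic there. This proves that both bounds are best possible. ∎

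## 3. Local Convergence Analysis of Newton's Method

We now take the data at a solution. Let $W$ solve

$$W''=QW,\qquad W(0)=0,\quad W'(0)=1.$$

**Theorem 4.** *Let $F$ be analytic, with $F(x^*)=0$ and $F'(x^*)$ invertible. Let $Q$ be a Schwarzian majorant at $x^*$, for instance $\sum\sigma_jt^j$ with (11) evaluated at $x^*$. Let $\gamma\ge\frac12\|F'(x^*)^{-1}F''(x^*)\|$, and put*

$$r^*=\sup\{t\in(0,R):U(t)W(t)<2t\}.$$

*Suppose that $r\le r^*$ and that the open ball of radius $r$ about $x^*$ lies in $D$. Then, for every $x_0$ in this ball, the iterates (2) are defined, stay in the ball and converge to $x^*$. With $\epsilon_n=\|x_n-x^*\|$,*

$$\epsilon_{n+1}\le U(\epsilon_n)W(\epsilon_n)-\epsilon_n. \tag{23}$$

**Proof.** Consider a ray $x(t)=x^*+te$ with $\|e\|=1$ and $t<r$. Lemma 2, applied at $x^*$, shows that $F'$ is invertible along it. By (19), $v(0)=0$, $v'(0)=e$ and $\|v''\|\le Q\|v\|$. Comparison gives $\|v\|\le W$, and then $\|v(t)-te\|\le W(t)-t$.

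One Newton step from $x(t)$ leaves the error $te-B(t)v(t)$. By (15), its norm is at most

$$\|B-I\|\|v\|+\|v-te\|\le(U-1)W+W-t=UW-t.$$

This proves (23). Since $W$ is convex and $W(0)=0$, the function $UW/t$ is non-decreasing. If $0<\epsilon_0<r$, induction therefore gives $\epsilon_{n+1}\le\kappa\epsilon_n$, where $\kappa=U(\epsilon_0)W(\epsilon_0)/\epsilon_0-1<1$. ∎

## 4. Applications

We first compare our results with those of [1] and [11]. Take $\gamma=\gamma_2$ and $Q=\sum\sigma_jt^j$, with radius of convergence $R$. Put

$$\psi(t)=t-\sum_{j\ge2}\gamma_jt^j,\qquad\rho=\sup\Big\{t\ge0:\sum_{j\ge2}j\gamma_jt^{j-1}<1\Big\}.$$

Since $F$ is analytic and not affine, $0<\rho<\infty$. The maximum of $\psi$ is $\psi(\rho)$, so (3) says that $\eta\le\psi(\rho)$.

**Theorem 5.** *Let $F$ be analytic and not affine, with $F'(x_0)$ invertible. Then $R\ge\rho$, and the following hold.*

(a) *Suppose that (3) holds with $\eta>0$. Let $\tau^*$ be the least zero of $\varphi$, and let $\tau_n$ be the Newton sequence of $\varphi$ from $0$. Then (4) holds, and*

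$$t^*\le\tau^*,\qquad t_{n+1}-t_n\le\tau_{n+1}-\tau_n,\qquad t^*-t_n\le\tau^*-\tau_n. \tag{24}$$

(b) *Let $X=Y$ be the scalar field and let $F''(x_0)\ne0$. Then*

$$\int_0^\rho\frac{dt}{U(t)^2}>\psi(\rho),$$

*unless there is a scalar $\omega$ with $|\omega|=1$ such that $\omega^{j-1}F^{(j)}(x_0)/F'(x_0)\le0$ for all $j\ge2$.*

(c) *For $0\le t<\rho$,*

$$U(t)W(t)-t\le\frac{\sum_{j\ge2}(j-1)\gamma_jt^j}{1-\sum_{j\ge2}j\gamma_jt^{j-1}}.$$

*With the data taken at $x^*$, the right side is the local error bound [1, (30)].*

**Proof.** Put $a_j(x)=-F'(x)^{-1}F^{(j)}(x)$ for $j\ge2$. A *monomial* is a multilinear map formed by composing one or more of the $a_j$, with each variable occurring once. It is regarded as operator valued by singling out one variable. By (10), $S_1$ and $S_2$ are combinations of monomials with non-negative coefficients.

We have

$$\partial_ea_j(\dots)=a_{j+1}(e,\dots)+a_2\big(e,a_j(\dots)\big).$$

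So for a monomial $T$, the product rule writes $\partial_eT$ as a sum of monomials. One of them, arising from the outermost factor, is $a_2(e,T)=2C[e]T$. Consequently

$$(\nabla T)[e,\dots]=\big(\partial_eT-2C[e]T\big)+C[e]T+TC[e]$$

is again a combination of monomials with non-negative coefficients. By induction, so is every $\nabla^jS_i$, and the coefficients do not depend on $F$ or $X$.

The norm of a monomial at $x_0$ is at most the product of the norms $\|a_k(x_0)\|=k!\gamma_k$ of its factors. This product is the value of the same monomial for the scalar function $\varphi$ at $0$. Therefore

$$\sigma_j\le\frac{Q_\varphi^{(j)}(0)}{j!}\quad(j\ge0),\qquad\text{where }Q_\varphi=-\tfrac12\{\varphi,t\}. \tag{25}$$

Since $\varphi'$ has no zero in the complex disc $|t|<\rho$, the series of $Q_\varphi$ converges there. Thus $R\ge\rho$ and $Q\le Q_\varphi$ on $[0,\rho)$.

The functions corresponding to $Q_\varphi$ and $\gamma_2$ are $U_\varphi=(\psi')^{-1/2}$ and $W_\varphi=U_\varphi\psi$, and the corresponding $h$ is $\varphi$. Comparison gives

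$$U\le(\psi')^{-1/2},\qquad W\le(\psi')^{-1/2}\psi\qquad\text{on }[0,\rho). \tag{26}$$

(a) We have $\tau^*\le\rho$, and (26) gives $\int_0^{\tau^*}U^{-2}dt\ge\psi(\tau^*)=\eta$. Hence (4) holds with $t^*\le\tau^*$.

By Remark 1, (25) and Lemma 1, $Q_\varphi$ is a Schwarzian majorant of the scalar function $h$ at $0$. Apply (17) to $h$ with this majorant. The iterates are $t_n$ and the majorizing sequence is $\tau_n$, so $t_{n+1}-t_n\le\tau_{n+1}-\tau_n$. Summation gives the last inequality in (24).

(b) If some inequality in (25) is strict, then $Q<Q_\varphi$ on $(0,\rho)$. The integral equations for $U$ and $U_\varphi$ then give $U<U_\varphi$ there, and the assertion follows.

Suppose instead that equality holds for every $j$. A rotation of the variable multiplies $a_j=a_j(x_0)$ by $\omega^{j-1}$ and preserves $\gamma_j$ and $\sigma_j$. So we may assume $a_2>0$. Suppose that $a_2,\dots,a_{j+2}\ge0$. Then

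$$\nabla^jS_1(x_0)=\tfrac12a_{j+3}+P,$$

where $P$ is a polynomial in $a_2,\dots,a_{j+2}$ with non-negative coefficients. It contains the term $a_2^{j+2}$, so $P>0$. Equality in (25) says that

$$\big|\tfrac12a_{j+3}+P\big|=\tfrac12|a_{j+3}|+P,$$

which forces $a_{j+3}\ge0$. By induction we are in the exceptional case.

(c) By (26), $UW-t\le(\psi-t\psi')/\psi'$, which is the stated bound. ∎

We close with three examples.

**Example 1.** Let $X=Y=D=\mathbb C$, $x_0=0$, and $F(x)=1-e^{-x}-c$. Here $\eta=|c|$, $\gamma=\frac12$ and $Q=\frac14$. So $U=e^{t/2}$, and Theorem 2 gives convergence for all

$$|c|<1.$$

For $c=1$ there is no solution. Condition (3) allows only $|c|\le2\log2-1\approx0.386$.

The criteria of [2], [5], [12] entail $|F'(x)/F'(0)-1|\le1$ on a disc about $0$ that reaches the solution. Such a disc has radius at most $\log2$. They therefore all fail for $\frac12<c<1$, where the nearest solution is $-\log(1-c)>\log2$.

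For the local example of [1], namely $F(x)=e^x-1$ with $x^*=0$, we have the same $\gamma$ and $Q$. Thus $W=2\sinh(t/2)$ and $UW=e^t-1$. On $D=\mathbb R$ or $\mathbb C$, Theorem 4 gives the positive root of $e^r=1+2r$:

$$r^*\approx1.256.$$

The radius obtained in [1] is about $0.405$.

**Example 2.** For $f(z)=z/(1+z)-c$ and $z_0=0$, all $\gamma_j$ equal $1$ and $\alpha=|c|$. Condition (3) is $\alpha\le3-2\sqrt2\approx0.172$. The Schwarzian vanishes, so $U=1+t$, and Theorem 3 gives convergence for every $\alpha<1$.

For $f(z)=z/(1+z)^2-c$, we have $\gamma_j=j$, and (3) allows $|c|$ only up to about $0.093$. Corollary 1 allows every $|c|<\frac14$.

**Example 3.** There is also a gain without commutativity. Let $X=Y$ be a Banach algebra with a unit of norm $1$, let $D$ be its open unit ball, and let

$$F(x)=x(1+x)^{-1}-c,\qquad x_0=0.$$

Again $\gamma_j=1$, so (3) is $\|c\|\le3-2\sqrt2$. Put $b=(1+x)^{-1}$ and $J[d]w=dbw-wbd$. Direct computation gives

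$$C[d]w=\tfrac12(dbw+wbd),\qquad S_1[d,e]=-\tfrac14J[e]J[d],\qquad S_2=0.$$

Along a path, $Bw=\beta w\tilde\beta$, where $\beta'=\frac12\dot xb\beta$, $\tilde\beta'=\frac12\tilde\beta b\dot x$ and $\beta(0)=\tilde\beta(0)=1$. Hence

$$B^{-1}J[d]Bw=\beta^{-1}d\,(b\beta)\,w-w\,(\tilde\beta b)\,d\,\tilde\beta^{-1}.$$

Each of the four functions $p=\beta^{-1},\ b\beta,\ \tilde\beta b,\ \tilde\beta^{-1}$ starts at $1$ and satisfies $\|p'\|\le\frac12\|b\|\|p\|$. Since $\|b\|\le(1-t)^{-1}$, this gives $\|p\|\le(1-t)^{-1/2}$. Therefore $Q(t)=(1-t)^{-2}$ is a Schwarzian majorant on $[0,1)$.

With $\gamma=1$ and $\lambda_\pm=(1\pm\sqrt5)/2$, we find

$$W=\frac{(1-t)^{\lambda_-}-(1-t)^{\lambda_+}}{\sqrt5},\qquad U=(1-t)^{\lambda_+}+(1+\lambda_+)W.$$

Thus $\int_0^tU^{-2}ds=W/U\to1/(1+\lambda_+)$ as $t\to1$, and Theorem 2 gives convergence for

$$\|c\|<\frac{3-\sqrt5}{2}\approx0.382 .$$
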